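\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lmm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\tO}{\tilde O}
\newcommand{\mv}[1]{\mathbf{#1}}
\newcommand{\calA}{\mathcal A}
\newcommand{\calB}{\mathcal B}
\newcommand{\calF}{\mathcal F}
\newcommand{\calK}{\mathcal K}
\newcommand{\cert}{\mathcal C_{\Box}}
\newcommand{\tetris}{\textsf{Tetris}}
\newcommand{\descend}{\textsf{Descend}}
\newcommand{\sweep}{\textsf{Sweep}}

\title{Joins via a Sweep: A Short Proof of the $n/2$ Certificate Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Abo Khamis, Ngo, R\'e and
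Rudra. For fixed $n\ge2$, given an index that returns the boxes containing a
query point, the $Z$ points missed by a set of $n$-dimensional dyadic boxes can
be listed deterministically in time $\tO(|\cert|^{n/2}+Z)$. Here $\cert$ is a
smallest subset of the boxes with the same union, and it is not known in advance.
The original proof lifts the instance to $2n-2$ dimensions, analyzes an offline
algorithm, and then rebalances the lifted instance as boxes are discovered. We
instead sweep along one dimension and split the others by a rule taken from
Overmars and Yap. No partition is stored or repaired, and the main count follows
from one induction with two cases.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The cost of a relational join is usually measured against the size of its input.
On that scale acyclic queries take near-linear time in the input and
output~\cite{Yan}, and every query can be evaluated in time close to its largest
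possible output size~\cite{AGM,NPRR,Vel}. When the relations are indexed,
however, a small part of the data may be enough to settle the answer. It is then
natural to measure an algorithm against the size of that part, called a
\emph{certificate}~\cite{NNRR}.

Abo Khamis, Ngo, R\'e and Rudra~\cite{ANRR} (ANRR henceforth) gave this question
a geometric form. An index exposes \emph{gap boxes}, which are regions containing
no tuple, and a join on $n$ attributes becomes an instance of the \emph{box cover
problem}.
\begin{quote}
A set $\calB$ of $n$-dimensional dyadic boxes can be accessed only by asking
which of its members contain a given point. List the points outside their union.
\end{quote}
Let $\cert$ be a smallest subset of $\calB$ with the same union, and let $Z$ be
the output size. The main theorem of ANRR for arbitrary queries
\cite[Theorem~4.11]{ANRR} solves the problem in time $\tO(|\cert|^{n/2}+Z)$ for
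every fixed $n\ge2$, where $\tO$ hides factors polylogarithmic in the domain
size. That theorem is the subject of this paper. Our proof starts from an
observation of Overmars and Yap~\cite{OY}, which we illustrate in three
dimensions.

\begin{example}
Fix the third coordinate, and let $X\times Y$ be a rectangle in the resulting
plane. Suppose that every known box meeting it does so in a full vertical strip
or a full horizontal strip. Then the uncovered part of $X\times Y$ is a product
set. To find a point in it, we look for a column $\{x\}\times Y$ contained in no
box and, independently, for a row $X\times\{y\}$ contained in no box. Both
searches are one-dimensional.
\end{example}

Our algorithm treats the last coordinate as time. It repeatedly descends from the
whole $(n-1)$-dimensional space towards a point that no known box covers at the
current time. It queries that point, or records the dead end that stopped it.
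Three questions have to be settled.
\begin{itemize}
\item \emph{Which side of the current cell is halved?} We halve a side if it
strictly contains the sides of many known boxes, or if some known box lies
strictly inside both this side and an earlier one. When no side qualifies, only
strips are left, as in the example.
\item \emph{What is learned at a dead end?} If both halves of a cell are covered,
each during some time interval, we record that the cell is covered during the
shorter of the two intervals.
\item \emph{Why are few boxes learned?} Suppose that $m$ input boxes are ever
seen. Two sides of each learned box can be read off one of them, and each of the
other $n-2$ sides has $\tO(\sqrt m)$ possible values given the earlier sides.
This leaves $\tO(m\cdot m^{(n-2)/2})=\tO(m^{n/2})$ possibilities.
\end{itemize}

The result is Theorem~\ref{thm:main}, which has the same hypotheses and the same
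bound as the theorem of ANRR. Its proof uses no external result.
Table~\ref{tab:compare} compares the two arguments. In Section~\ref{sec:res} we
show that a run of the algorithm also gives a geometric resolution proof within
the same bound. ANRR have further upper bounds in terms of query width, which do
not need load balancing. Appendix~\ref{app:width} gives a brief account of those;
the main proof does not depend on it.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|p{6.1cm}|p{5.1cm}|}
\hline
 & ANRR \cite[Appendices C, F.5, F.6]{ANRR} & This paper\\
\hline\hline
Ambient space & lifted to $2n-2$ dimensions & the original $n$ dimensions\\
\hline
Unknown $\cert$ & offline case first, then an online variant & one algorithm and
one analysis\\
\hline
Balancing & stored partitions; stored boxes are rewritten when a partition
changes & a test on counters and flags\\
\hline
Counting & three classes of resolvents; induction on dimensions and on
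resolutions, over families indexed by tuples of layers & one induction with two
cases (Lemma~\ref{lmm:key})\\
\hline
\end{tabular}
\caption{The two proofs of the $\tO(|\cert|^{n/2}+Z)$ bound.}
\label{tab:compare}
\end{table}

\section{Related Work}

\paragraph*{Certificates for joins}
Comparison certificates for general joins were introduced with the Minesweeper
algorithm~\cite{NNRR}. Box certificates, geometric resolution and the algorithm
\tetris{} are due to ANRR. Alway, Blais and Salihoglu~\cite{ABS} construct
indices with small certificates and apply the $n/2$ bound as a black box. We know
of no published proof of the bound other than the original one.

We keep several ingredients of that proof. These are caching inferred boxes,
loading all boxes that contain a queried point, charging work to the dyadic boxes
around an output point, and the square-root threshold for heavy intervals. The
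sets $\calF_i(x)$ of Section~\ref{sec:count}, collected over all intervals that
contain a given side, are a variant of the sets used in
\cite[Appendix~F.6]{ANRR}.

\paragraph*{Klee's measure problem}
Overmars and Yap~\cite{OY} compute the volume of a union of $m$ explicitly given
boxes in time $O(m^{n/2}\log m)$. They sweep one dimension and partition the
others into cells in which every box is a slab. Our sweep and our splitting rule
are dyadic versions of theirs. Chan~\cite{Chan} gave a simpler algorithm with
runtime $O(m^{n/2})$ for $n\ge3$. Both algorithms need all the boxes in advance.
Barbay, P\'erez-Lantero and Rojas-Ledesma~\cite{BPR} study smallest subsets with
the same union under the name \emph{coverage kernels}, again for explicit input.

\paragraph*{Dynamic partitions}
Lau and Ritossa~\cite{LR} maintain an Overmars--Yap partition online, and Bhore,
Suri, Xue, Yang and Zhu~\cite{BSXYZ} maintain Klee's measure under insertions and
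deletions. Sweeping with such a structure is another natural approach to the box
cover problem, in which the work lies in building and updating the structure. Our
contribution is the observation that nothing of this kind has to be maintained.
The splitting rule can be evaluated afresh in each descent, learned boxes stay
valid when its answers change, and a single count covers all of them.

\section{Preliminaries}

\subsection{Dyadic boxes}

Let $D=\{0,\dots,2^d-1\}$ with $d\ge1$. A \emph{dyadic interval} is the set of
elements of $D$ whose $d$-bit expansion begins with a given string. The empty
string gives the interval $\lambda=D$. A dyadic interval is a \emph{unit} if it
has one element; otherwise it is \emph{thick} and has two dyadic \emph{halves}. A
\emph{dyadic box} is a product $\mv b=b_1\times\dots\times b_n$ of dyadic
intervals, called its \emph{sides}. Halving a thick side $b_j$ gives the two
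halves of $\mv b$ in dimension $j$.

All intervals and boxes below are dyadic, and $\subseteq$ always denotes set
inclusion. We use two immediate facts. Two intervals that meet are nested. A
given point or box lies in at most $(d+1)^n$ boxes.

As in~\cite{ANRR}, $n$ is a constant and $\tO$ hides factors polynomial in $d$.
In the database setting $d$ is logarithmic in the input size.

\subsection{The Box Cover Problem}

\begin{defn}[Box cover problem and certificate]
An instance is a set $\calB$ of boxes in $D^n$, given by an oracle. A
\emph{probe} at a point returns, in time $\tO(1)$, all members of $\calB$
containing that point. The task is to list the \emph{output points}, which are
the points in no member of $\calB$. Their number is $Z$. We write $\cert$ for a
smallest subset of $\calB$ whose union equals that of $\calB$.
\end{defn}

For a join on $n$ attributes, take $\calB$ to be the gap boxes of all the
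indices, each extended by $\lambda$ on the attributes that its relation lacks.
The output points are then the tuples of the join.

\section{The Upper Bound}

\begin{thm}[Certificate bound in $n$ dimensions; ANRR]
\label{thm:main}
For every fixed $n\ge2$, a deterministic algorithm that is given only the oracle
for $\calB$ solves the box cover problem in time $\tO(|\cert|^{n/2}+Z)$.
\end{thm}

Section~\ref{sec:algo} describes the algorithm and Section~\ref{sec:correct}
shows that it is correct. Section~\ref{sec:count} contains the main count, from
which Section~\ref{sec:time} derives the runtime.

\subsection{The Algorithm}
\label{sec:algo}

Dimension $n$ is \emph{time}, and the indices $i,j$ range over $1,\dots,n-1$. A
\emph{cell} is a box in $D^{n-1}$, and $\Lambda$ is the cell $D^{n-1}$ itself. We
write $\mv c[j\to x]$ for the cell $\mv c$ with its $j$th side replaced by $x$.

The algorithm keeps a current time $t$ and three sets, all initially empty: a set
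$\calA\subseteq\calB$ of \emph{loaded} boxes, a set $\calK$ of \emph{learned}
boxes, and a set of \emph{marked} cells. Marks are needed only to get past output
points that have already been reported.

\begin{defn}[Closed cell]
A cell $\mv s$ is \emph{closed by} an interval $\tau$ if $t\in\tau$ and either
\begin{itemize}
\item[(a)] some loaded box $\mv b$ has $b_n=\tau$ and contains
$\mv s\times\tau$, or
\item[(b)] $\mv s\times\tau$ is itself a learned box.
\end{itemize}
A cell that is closed by no interval is \emph{open}.
\end{defn}

\begin{defn}[Splitting rule]
Let $\calA_j(x)=\{\mv b\in\calA : b_j\subsetneq x\}$. The interval $x$ is
\emph{heavy} in dimension $j$ if $|\calA_j(x)|>\sqrt{|\calA|}$. Dimension $j$ of
a cell $\mv c$ is \emph{crowded} if $c_j$ is heavy in dimension $j$, or if
$\calA_j(c_j)\cap\calA_i(c_i)\ne\emptyset$ for some $i<j$.
\end{defn}

Both definitions refer to the current state. If dimension $j$ is crowded, then
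$\calA_j(c_j)$ is nonempty, so $c_j$ is thick.

The core routine, Algorithm~\ref{alg:descend}, shrinks a cell $\mv z$ to a point.
A second cell $\mv c$ stays equal to $\mv z$ until it has no crowded dimension,
and is frozen from then on. After that, each side of $\mv z$ is found by a
one-dimensional search among the slabs $\mv c[j\to x]$. The outer routine,
Algorithm~\ref{alg:sweep}, repeats these descents and advances the time.

\begin{algorithm}[ht]
\caption{\descend}
\label{alg:descend}
\begin{algorithmic}[1]
\State $\mv z\gets\Lambda$; \ $\mv c\gets\Lambda$
\While{$\mv z$ is not a point}
  \State $j\gets$ the first crowded dimension of $\mv c$ or, if there is none,
         the first thick dimension of $\mv z$
  \State $\mv s\gets\mv c[j\to z_j]$ \label{ln:s}
  \State let $\mv s^0,\mv s^1$ and $\mv z^0,\mv z^1$ be the lower and upper
         halves of $\mv s$ and $\mv z$ in dimension $j$
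  \If{$\mv s^0$ is closed by some $\tau^0$ and $\mv s^1$ is closed by some
      $\tau^1$} \label{ln:test}
    \State add $\mv s\times(\tau^0\cap\tau^1)$ to $\calK$ and \Return
           \label{ln:learn}
  \EndIf
  \If{there is no $\beta\in\{0,1\}$ with $\mv s^\beta$ open and $\mv z^\beta$
      unmarked}
    \State mark $\mv z$ and \Return \label{ln:mark}
  \EndIf
  \State $\mv z\gets\mv z^\beta$ for the first such $\beta$
  \State \textbf{if} $\mv c$ has a crowded dimension \textbf{then}
         $\mv c\gets\mv z$
\EndWhile
\State probe $(\mv z,t)$ and add the returned boxes to $\calA$ \label{ln:probe}
\State \textbf{if} no box was returned \textbf{then} report $(\mv z,t)$ and mark
       $\mv z$ \label{ln:report}
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\sweep}
\label{alg:sweep}
\begin{algorithmic}[1]
\State $t\gets0$
\While{$t<2^d$}
  \State \textbf{if} $\Lambda$ is closed by some $\tau$ \textbf{then}
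         $t\gets1+\max\tau$ and erase all marks
  \State \textbf{else if} $\Lambda$ is marked \textbf{then} $t\gets t+1$ and
         erase all marks
  \State \textbf{else} \descend
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Correctness}
\label{sec:correct}

A descent changes the state only when it ends. Its loop has the invariant
\begin{equation}
\label{eq:inv}
\mv z\subseteq\mv c,\qquad \mv z\text{ is unmarked},\qquad
\mv c[i\to z_i]\text{ is open for every }i.
\end{equation}
This holds at the start, since $\Lambda$ is open and unmarked. If $\mv c$ has a
crowded dimension, then $\mv z=\mv c=\mv s$, and the iteration replaces both
$\mv z$ and $\mv c$ by an open, unmarked half. If $\mv c$ is frozen, then among
the cells $\mv c[i\to z_i]$ only the $j$th changes, and it becomes the open cell
$\mv s^\beta$.

\begin{lmm}[Few boxes are loaded]
\label{lmm:load}
A probed point lies in no previously loaded box. Consequently, at most $|\cert|$
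probes return a box, and $|\calA|\le(d+1)^n|\cert|$ throughout.
\end{lmm}
\begin{proof}
At line~\ref{ln:probe} the cell $\mv c$ is frozen or is a point. It therefore has
no crowded dimension, and the sets $\calA_i(c_i)$ are pairwise disjoint. Suppose
that a loaded box $\mv b$ contains $(\mv z,t)$. For each $i$ the intervals $b_i$
and $c_i$ meet, so they are nested, and $b_i\subsetneq c_i$ holds for at most one
$i$. Hence $\mv b\supseteq\mv c[i\to z_i]\times b_n$ for some $i$, which
contradicts~\eqref{eq:inv}. A probe that returns a box also returns a member of
$\cert$, and we have just seen that this member is new.
\end{proof}

By~\eqref{eq:inv}, the cell $\mv s$ is open, so the box learned in
line~\ref{ln:learn} is new. Thus \emph{every descent ends by learning a new box,
marking an unmarked cell, or loading a new box}. Marks are erased only when $t$
increases, so \sweep{} terminates.

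\begin{lmm}[The output is correct]
\label{lmm:correct}
\sweep{} reports exactly the output points, each once, and places $\tO(Z)$ marks
in total.
\end{lmm}
\begin{proof}
If $\mv s$ is closed by $\tau$, then $\mv s\times\tau$ contains no output point.
This is clear for loaded boxes, and line~\ref{ln:learn} preserves it.

We claim that if $\mv z$ is marked, then $\mv z\times\{t\}$ contains an output
point and all its output points have been reported. This is clear in
line~\ref{ln:report}. In line~\ref{ln:mark}, each half $\mv z^\beta$ is marked or
lies in the closed cell $\mv s^\beta$. At least one half is marked, because the
test in line~\ref{ln:test} failed. The claim follows by induction.

So $t$ never passes an unreported output point. Only output points are reported,
and a reported point stays marked until $t$ increases, so it is not reported
again. Finally, different marks give different boxes $\mv z\times\{t\}$, and at
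most $(d+1)^nZ$ boxes contain an output point.
\end{proof}

\subsection{Counting the learned boxes}
\label{sec:count}

The following notation refers to the completed run and is used only in the
analysis. Let $m$ be the final size of $\calA$. Number the loaded boxes
$1,\dots,m$ in the order of loading, breaking ties arbitrarily. Let $H_j$ be the
set of intervals that were heavy in dimension $j$ at some moment. Let
$\calF_i(x)$ consist of the first $\lfloor\sqrt m\rfloor$ boxes to enter
$\calA_i(x)$, or of all of them if there are fewer.

\begin{defn}[Regular side]
For a cell $\mv s$, let
\[
P_j(\mv s)=H_j\ \cup\ \bigl\{\,y : y\supsetneq b_j
\text{ for some } i<j,\ x\supseteq s_i \text{ and } \mv b\in\calF_i(x)\,\bigr\}.
\]
The $j$th side of $\mv s$ is \emph{regular} if every interval strictly containing
$s_j$ belongs to $P_j(\mv s)$.
\end{defn}

The set $P_j(\mv s)$ depends only on $s_1,\dots,s_{j-1}$, and it can only grow
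when those sides shrink. In particular, shrinking one side of a cell preserves
the regularity of its other sides.

\begin{lmm}[Regular sides are few]
\label{lmm:few}
Given $s_1,\dots,s_{j-1}$, a regular $j$th side has at most
$q=1+2nd(d+1)\sqrt m$ possible values.
\end{lmm}
\begin{proof}
Give the $u$th loaded box weight $1/\sqrt u$, so that the total weight is at most
$2\sqrt m$. When $x$ is heavy, $\calA_j(x)$ has more than $\sqrt{|\calA|}$
members, each of weight at least $1/\sqrt{|\calA|}$, so its weight exceeds $1$.
Distinct intervals of the same size are disjoint and share no such box. Thick
intervals have $d$ possible sizes, so $|H_j|\le2d\sqrt m$.

The second part of $P_j(\mv s)$ has at most $(n-2)(d+1)\sqrt m\,d$ members, as we
see by choosing $i$, $x$, $\mv b$ and $y$ in turn. Hence
$|P_j(\mv s)|\le nd(d+1)\sqrt m$. A regular side is $\lambda$ or a half of a
member of $P_j(\mv s)$.
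\end{proof}

\begin{lmm}[Descents keep sides regular]
\label{lmm:regular}
In every descent, all sides of $\mv c$ are regular. Hence all sides of the cell
$\mv s$ in line~\ref{ln:s}, except possibly the $j$th, are regular.
\end{lmm}
\begin{proof}
The sides of $\Lambda$ are regular. When $\mv c$ is halved in its first crowded
dimension $j$, it suffices to check that $c_j\in P_j(\mv c)$. If $c_j$ is heavy,
it lies in $H_j$. Otherwise there is a box
$\mv b\in\calA_j(c_j)\cap\calA_i(c_i)$ with $i<j$. Dimension $i$ is not crowded,
so at this moment $|\calA_i(c_i)|\le\sqrt{|\calA|}\le\sqrt m$. Therefore
$\mv b\in\calF_i(c_i)$, and $c_j\supsetneq b_j$ gives $c_j\in P_j(\mv c)$. The
second statement holds because $\mv s$ arises from $\mv c$ by shrinking at most
the $j$th side.
\end{proof}

A learned box thus has two sides that need not be regular, one of them being
time. The key point is that a single loaded box accounts for both.

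\begin{lmm}[One loaded box accounts for two sides]
\label{lmm:key}
For every learned box $\mv s\times\tau$ there are a loaded box $\mv b$ and a
dimension $i<n$ such that $\tau=b_n$, $s_i\supsetneq b_i$, and all sides of
$\mv s$ other than the $i$th are regular.
\end{lmm}
\begin{proof}
We use induction on the order of learning. Suppose that $\mv s\times\tau$ was
learned from the halves of $\mv s$ in dimension $j$. By Lemma~\ref{lmm:regular},
all sides of $\mv s$ other than the $j$th are regular. Both $\tau^0$ and $\tau^1$
contain $t$, so their intersection $\tau$ is one of them. Thus some half $\mv s'$
of $\mv s$ was closed by $\tau$, in one of two ways.

(a) A loaded box $\mv b$ with $b_n=\tau$ contains $\mv s'\times\tau$. It does not
contain $\mv s\times\tau$, because $\mv s$ was open. Hence
$b_j=s'_j\subsetneq s_j$, and we take this $\mv b$ and $i=j$.

(b) The box $\mv s'\times\tau$ was learned earlier. We keep its $\mv b$ and $i$,
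so that $\tau=b_n$ and $s_i\supseteq s'_i\supsetneq b_i$. If $i=j$, we are done.
If $i\ne j$, the $j$th side of $\mv s'$ is regular. So is the $j$th side of
$\mv s$, since $s_j\supseteq s'_j$ and $P_j(\mv s)=P_j(\mv s')$.
\end{proof}

\subsection{The runtime}
\label{sec:time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\sweep{} is correct by Lemma~\ref{lmm:correct}. By Lemma~\ref{lmm:key}, we can
specify any learned box by choosing $\mv b$, then $i$, then $s_i\supsetneq b_i$,
and then the other $n-2$ sides of $\mv s$ in increasing order of dimension.
Lemmas~\ref{lmm:few} and~\ref{lmm:load} give
\[
|\calK|\ \le\ m\cdot(n-1)\cdot d\cdot q^{\,n-2}\ =\ \tO(m^{n/2})
\ =\ \tO(|\cert|^{n/2}).
\]
Every descent learns a new box, places a mark or loads a new box, so there are
$\tO(|\cert|^{n/2}+Z)$ descents. The time advances at most $m+Z$ times. Indeed,
an interval that closes $\Lambda$ is the last side of a loaded box, by definition
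or by Lemma~\ref{lmm:key}, and $t$ jumps past it only once. Every other advance
passes an output point.

It remains to carry out one iteration of \sweep{} in time $\tO(1)$. A descent has
at most $nd$ steps and one probe. Keep all sets in balanced search trees. To test
whether $\mv s$ is closed, look up the at most $(d+1)^n$ boxes containing
$\mv s\times\{t\}$. When a box $\mv b$ is loaded, increment a counter $(i,x)$ for
every $i$ and $x\supsetneq b_i$, and set a flag $(i,x,j,y)$ for all $i<j$,
$x\supsetneq b_i$ and $y\supsetneq b_j$. The counters give the sizes
$|\calA_i(x)|$, and the flags tell whether $\calA_i(x)$ meets $\calA_j(y)$. So
the first crowded dimension is found by $O(n^2)$ lookups. Erasing a mark is
charged to placing it.
\end{proof}

\section{Geometric Resolution}
\label{sec:res}

ANRR also view their bound as a statement about proof size. Suppose that the
sides of two boxes in one dimension are the two halves of an interval $x$, and
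that their sides in every other dimension are nested. Their \emph{geometric
resolvent} has side $x$ in that dimension and the smaller of the two sides in
each of the others.

\begin{cor}[Short resolution proofs]
For fixed $n\ge2$, the box $D^n$ can be derived from the loaded boxes and the
output points by $\tO(|\cert|^{n/2}+Z)$ geometric resolutions.
\end{cor}
\begin{proof}
Call a box \emph{settled} if it lies in a loaded box, an output point or a
resolvent derived so far. Suppose that the two halves of a box $\mv u$ in some
dimension are settled. Then either one of the two covering boxes contains
$\mv u$, or they have a resolvent that does. So at most one resolution settles
$\mv u$. Following the run, we settle in this way each learned box, and each box
$\mv z\times\{t\}$ with $\mv z$ marked.

The advances of time now give at most $m+Z$ settled boxes $\Lambda\times\tau$
whose intervals $\tau$ cover $D$. The maximal intervals among them are the leaves
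of a full binary tree with root $\lambda$. Fewer than $m+Z$ further resolutions
therefore settle $D^n$.
\end{proof}

For $n\ge3$, the exponent $n/2$ is the best possible for geometric resolution
\cite[Theorem~5.5]{ANRR}.

\section{Conclusion}

The $n/2$ certificate bound follows from a memoized search guided by the
Overmars--Yap splitting rule. Correctness does not depend on successive descents
splitting the space in the same way, so newly discovered boxes cause no
rebuilding. The exponent comes from the description of a learned box: one input
box for two of its sides, and $\tO(\sqrt m)$ choices for each of the others.

\begin{thebibliography}{99}

\bibitem{ANRR}
{\sc Abo Khamis, M., Ngo, H.~Q., R\'e, C., and Rudra, A.}
Joins via geometric resolutions: Worst-case and beyond.
\emph{ACM Trans. Database Syst. 41}, 4 (2016).
We use the numbering of arXiv:1404.0703.

\bibitem{ABS}
{\sc Alway, K., Blais, E., and Salihoglu, S.}
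Box covers and domain orderings for beyond worst-case join processing.
In \emph{ICDT} (2021), pp.~3:1--3:23.

\bibitem{AGM}
{\sc Atserias, A., Grohe, M., and Marx, D.}
Size bounds and query plans for relational joins.
In \emph{FOCS} (2008), pp.~739--748.

\bibitem{BPR}
{\sc Barbay, J., P\'erez-Lantero, P., and Rojas-Ledesma, J.}
Computing coverage kernels under restricted settings.
arXiv:1805.04223 (2018).

\bibitem{BSXYZ}
{\sc Bhore, S., Suri, S., Xue, J., Yang, X., and Zhu, J.}
Near-optimal dynamic data structures for maximum depth and Klee's measure of
boxes. In \emph{ICALP} (2026), LIPIcs 374, Article 34.

\bibitem{CIS}
{\sc Capelli, F., Irwin, O., and Salvati, S.}
A simple algorithm for worst-case optimal join and sampling.
arXiv:2409.14094 (2024).

\bibitem{Chan}
{\sc Chan, T.~M.}
Klee's measure problem made easy.
In \emph{FOCS} (2013), pp.~410--419.

\bibitem{GM}
{\sc Grohe, M., and Marx, D.}
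Constraint solving via fractional edge covers.
In \emph{SODA} (2006), pp.~289--298.

\bibitem{LR}
{\sc Lau, J., and Ritossa, A.}
Algorithms and hardness for multidimensional range updates and queries.
In \emph{ITCS} (2021).

\bibitem{NNRR}
{\sc Ngo, H.~Q., Nguyen, D.~T., R\'e, C., and Rudra, A.}
Beyond worst-case analysis for joins with Minesweeper.
In \emph{PODS} (2014), pp.~234--245.

\bibitem{NPRR}
{\sc Ngo, H.~Q., Porat, E., R\'e, C., and Rudra, A.}
Worst-case optimal join algorithms.
In \emph{PODS} (2012), pp.~37--48.

\bibitem{OZ}
{\sc Olteanu, D., and Z\'avodn\'y, J.}
Size bounds for factorised representations of query results.
\emph{ACM Trans. Database Syst. 40}, 1 (2015).

\bibitem{OY}
{\sc Overmars, M.~H., and Yap, C.-K.}
New upper bounds in Klee's measure problem.
\emph{SIAM J. Comput. 20}, 6 (1991), 1034--1045.

\bibitem{Vel}
{\sc Veldhuizen, T.~L.}
Leapfrog Triejoin: A simple, worst-case optimal join algorithm.
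In \emph{ICDT} (2014), pp.~96--106.

\bibitem{Yan}
{\sc Yannakakis, M.}
Algorithms for acyclic database schemes.
In \emph{VLDB} (1981), pp.~82--94.

\end{thebibliography}

\appendix

\section{The width bounds}
\label{app:width}

The width bounds of ANRR \cite[Theorems 4.6, 4.7 and 4.9]{ANRR} concern \tetris{}
with a fixed order of the dimensions. We derive them together. The bookkeeping
and the two treewidth counts are theirs. For fractional hypertree width, we
replace the three stages of \cite[Appendix~D]{ANRR} by one application of the AGM
inequality to bit prefixes, as in~\cite{CIS}, made separately in each bag, as
in~\cite{OZ}. In this appendix $j$ ranges over $1,\dots,n$.

\paragraph*{The algorithm}
\tetris{} keeps a store of boxes. Initially the store is $\calB$ (the
\emph{preloaded} version) or empty (the \emph{reloaded} version). A call on a box
$\mv z$ returns a stored box containing $\mv z$ if there is one. Otherwise, if
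$\mv z$ is a point, the call fails at that point. Otherwise it halves $\mv z$ in
its first thick dimension and calls the halves in turn. A failure, or a returned
box containing $\mv z$, is passed up at once. If neither occurs, the call stores
and returns the resolvent of the two returned boxes, which we call its
\emph{premises}. The outer loop calls $D^n$ until the call succeeds. After a
failure it probes the point and stores the returned boxes; if there are none, it
reports and stores the point.

\paragraph*{Widths}
The \emph{support} of a box is the set of dimensions in which its side is not
$\lambda$. Fix a rooted \emph{tree decomposition}. This is a tree of sets of
dimensions, called \emph{bags}, such that the bags containing any one dimension
form a nonempty subtree and the support of each input box lies in a bag. Number
the dimensions by increasing depth of their highest bag, and let $U_j$ be the
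highest bag containing $j$.

For a join, a \emph{fractional cover} of a set of attributes assigns nonnegative
weights to the relations so that the relations containing each of these
attributes have total weight at least $1$. The AGM inequality~\cite{GM,AGM} says
that a join of relations of size at most $N$ has at most $N^\rho$ tuples if its
attributes have a fractional cover of total weight $\rho$. Finally, write the
tuples of a relation as bit strings, with the attributes in the chosen order. Its
\emph{trie gaps} are the boxes given by the minimal strings that are not a prefix
of any tuple. These are the dyadic gap boxes of a B-tree in that order.

\begin{thm}[Width bounds; ANRR]
With the dimensions ordered as above, the following hold.
\begin{itemize}
\item[(i)] If every bag has at most $w+1$ elements, reloaded \tetris{} runs in
time $\tO(|\cert|^{w+1}+Z)$. If $w=1$, it runs in time $\tO(|\cert|+Z)$.
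\item[(ii)] Let $\calB$ be the trie gaps of a join with $N\ge1$ input tuples, and
suppose that every bag has a fractional cover of total weight at most $\rho$.
Then preloaded \tetris{} runs in time $\tO(N^\rho+Z)$.
\end{itemize}
\end{thm}

For a suitable decomposition, $\rho$ is the fractional hypertree width of the
query.

\begin{proof}
A successful call that halves its box returns a resolvent made during that call,
and at most $nd$ calls are active when a resolvent is made. At most $nd+1$ calls
fail for each probe. Every other call is the last outer call or a child of a call
already counted. So the time after initialization is $\tO(1)$ per resolution and
per probe, plus $\tO(1)$. A probed point lies in no stored box. Hence there are
$Z$ probes in~(ii). In~(i) there are at most $|\cert|+Z$ probes, which load
$m=\tO(|\cert|)$ input boxes.

No resolvent is made twice. An earlier copy of the resolvent made at $\mv z$
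would have been found when the call on $\mv z$ began, or else made during that
call and passed up. It therefore suffices to count distinct resolvents.

Every call is on a box of the form
\begin{equation}
\label{eq:form}
\mv z=z_1\times\dots\times z_j\times\lambda\times\dots\times\lambda,
\qquad z_1,\dots,z_{j-1}\text{ units}.
\end{equation}
Consider a resolution at $\mv z$ in dimension $j$. Each premise contains a half
of $\mv z$ but not $\mv z$. Its $j$th side is therefore a half of $z_j$, and $j$
is the largest element of its support.

Call a stored box \emph{tainted} if it is an output point or has a tainted
premise. A premise of the form~\eqref{eq:form} must equal its half of $\mv z$,
and then the resolvent is $\mv z$. By induction, every tainted box has this form
and contains an output point. So there are $\tO(Z)$ tainted boxes.

If a set $S$ with largest element $j$ lies in a bag, then $S\subseteq U_j$.
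Indeed, $U_j$ lies on the path from that bag to $U_i$ for every $i\in S$, and
hence contains $i$. Applying this to the supports of the premises shows, by
induction, that an untainted resolvent in dimension $j$ has its support in $U_j$.
We now count the untainted resolvents.

(i) By induction, each side of an untainted resolvent contains the corresponding
side of some loaded box. This leaves $\tO(m^{w+1})$ possibilities for each $U_j$.
If $w=1$, the two premises differ in at most one dimension other than $j$, so the
resolvent contains one of them. By induction it contains a loaded box, which
leaves $\tO(m)$ possibilities.

(ii) Loading the trie gaps takes time $\tO(N)$, and $\rho\ge1$. If a resolution
takes place at $\mv z$, then $\mv z$ lies in no trie gap. So its restriction to
the attributes of any relation, read as a bit string, is a prefix of a tuple of
that relation. Truncate every attribute to the number of bits fixed by $\mv z$,
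and project all relations onto $U_j$. The restriction of $\mv z$ to $U_j$ is a
tuple in the join of the resulting relations. This join depends only on $j$ and
the size of $z_j$, and it has at most $N^\rho$ tuples by the AGM inequality. An
untainted resolvent contains $\mv z$ and has its support in $U_j$, so each such
tuple accounts for $\tO(1)$ of them.
\end{proof}

\end{document}
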